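\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The accumulated mean absolute deviation of the binomial\\
distribution, and its multifractal constant term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
	For $X_n\sim\Bin(n,p)$, $0<p<1$, the sum $\sum_{n\le N}\E|X_n/n-p|$ is the expected range of
	the centred Bernoulli walk. It equals $\sqrt{8Np(1-p)/\pi}-\kappa(p)+o(1)$, and we determine
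	the regularity of $\kappa$ at every $p$. At a reduced fraction $a/b$ it has a square-root
	cusp, with coefficient $\sqrt2\,\zeta(3/2)\pi^{-3/2}/\sqrt{ab(b-a)}$, so every rational is a
	strict local maximum. At an irrational $p$ whose convergents have denominators $b_j$, it is
	differentiable if and only if $\sum(-1)^j\sqrt{b_{j+1}}/b_j$ converges. Its H\"older exponent
	there is $\frac12+\frac3{2\mu}$, where $\mu$ is the irrationality exponent of $p$. The function
	is locally absolutely continuous, but fails to be differentiable on a set of Hausdorff
	dimension $2/3$. With the cusp coefficient expressed through the variance, the same results
	hold for every analytic family of aperiodic laws on $\Z$ parametrised by the mean, including
	the Poisson and negative binomial families. They carry over to Siegmund's overshoot constant
	for the corresponding centred walks.
\end{abstract}

% =====================================================================
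\section{Introduction}

Let $X_n\sim\Bin(n,p)$ count the successes in the first $n$ of a sequence of independent trials,
with $0<p<1$ and $q=1-p$. The sum
\begin{equation}\label{eq:RN}
	R_N(p):=\sum_{n=1}^N\frac{\E|X_n-np|}{n}
\end{equation}
is the total expected error of the running frequency. Kac's formula
$\E\max_{0\le n\le N}S_n=\sum_{n\le N}\E S_n^+/n$ \cite{kac} shows that it is also the expected
range, and twice the expected maximum, of the walk $S_n=X_n-np$.

The individual terms are well understood. De~Moivre evaluated them in closed form, and
Frame~\cite{frame} and Johnson~\cite{johnson} found the first asymptotic correction.
Elezovi\'c~\cite{elezovic} recently obtained all orders, in terms of Bernoulli polynomials of the
displacement of $np$ from the lattice; the other classical discrete laws are treated in
\cite{elezovic2}. With $\{\cdot\}$ the fractional part and $B_2(y)=y^2-y+\frac16$, the expansion
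begins
\begin{equation}\label{eq:first}
	\E|X_n-np|=\sqrt{\frac{2npq}\pi}
	\Bigl(1+\frac1{12n}-\frac{B_2(\{np\})}{2npq}+O(n^{-2})\Bigr).
\end{equation}
In \cite[\S6]{elezovic} the oscillating coefficients are averaged with equal weights. The average
of $B_2(\{np\})$ is $1/(6b^2)$ at a reduced fraction $p=a/b$, and it is zero at every irrational
$p$. In \eqref{eq:RN} the oscillation is summable, and all of it is stored in the constant term of
\begin{equation}\label{eq:kappa-intro}
	R_N(p)=\sqrt{\frac{8Npq}\pi}-\kappa(p)+O(N^{-1/2}).
\end{equation}
We ask: \emph{what kind of function of $p$ is $\kappa$?}

For a fixed step distribution this constant is classical. Up to a skewness term, $\kappa/2$ is the
overshoot constant of Siegmund's corrected diffusion approximation~\cite{siegmund}. Series and
integral formulas are given by Lai~\cite{lai}, by Siegmund, by Comtet and
Majumdar~\cite{comtet} for symmetric densities, and by Tu~\cite{tu} for arithmetic steps. Chang
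and Peres~\cite{chang_peres} and Blanchet and Glynn~\cite{blanchet_glynn} obtain complete
expansions in a small \emph{drift}, for Gaussian and for strongly nonlattice steps respectively.
Here the drift is always zero, and the step distribution varies.

The closest probabilistic work is that of Bauer, Godr\`eche and Luck~\cite{bgl}, on the probability
that a binomial walk stays on one side of a line. They find jumps at rational slopes, and they
treat those slopes algebraically, also at zero drift. Such jumps are already present in the
individual terms of their series. In our problem every $R_N$ is piecewise polynomial and
continuous, and the cusps described below appear only in the limit. We know of no earlier result
on the regularity of $\kappa$.

Our main results, stated here for the binomial law, are the following.

\begin{itemize}
\item[(A)] \emph{Rational points.} For every reduced fraction $a/b\in(0,1)$, as $\delta\to0$,
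	\begin{equation}\label{eq:C0}
		\kappa\Bigl(\frac ab+\delta\Bigr)-\kappa\Bigl(\frac ab\Bigr)
		\sim-C_0\sqrt{\frac{|\delta|}{ab(b-a)}},
		\qquad C_0:=\frac{\sqrt2\,\zeta(3/2)}{\pi^{3/2}}=0.6634\ldots;
	\end{equation}
	see Theorem~\ref{thm:rational}.
\item[(B)] \emph{Differentiability.} At an irrational $p$ with convergents $a_j/b_j$, the function
	$\kappa$ is differentiable if and only if the series
	\begin{equation}\label{eq:series}
		\sum_{j\ge0}(-1)^j\frac{\sqrt{b_{j+1}}}{b_j}
	\end{equation}
	converges; see Theorem~\ref{thm:diff}.
\item[(C)] \emph{H\"older regularity.} At an irrational $p$ with irrationality exponent
	$\mu\in[2,\infty]$, the H\"older exponent of $\kappa$ is $\frac12+\frac3{2\mu}$. The points of
	exponent $\alpha\in[\frac12,\frac54]$ form a set of Hausdorff dimension $(4\alpha-2)/3$; see
	Theorem~\ref{thm:holder} and Corollary~\ref{cor:spectrum}.
\item[(D)] \emph{Integrability.} The function $\kappa$ is locally absolutely continuous. Its
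	derivative is locally in $L^s$ for $1\le s<2$, and is in $L^2$ on no interval; see
	Theorem~\ref{thm:ac}.
\end{itemize}
We prove them for all analytic families of aperiodic integer-valued laws parametrised by the mean,
as defined in Section~\ref{sec:lattice}. Results (B)--(D) rest on one formula for the difference
quotient of $\kappa$ at all small scales, Theorem~\ref{thm:master}.

\medskip\noindent
\textbf{Convention on asymptotic statements.} Fractions $a/b$ are reduced, with $b\ge1$. The letter
$K$ denotes a compact interval inside the parameter range. Unless stated otherwise, the constants
implied by $O$, $\ll$ and $\asymp$ depend only on $K$ and on the family of laws. In particular they
are independent of denominators, which allows us to pass from rational to irrational points.

\medskip
The technical device is an expansion near each rational of
\begin{equation}\label{eq:F}
	F(x):=\sum_{n\ge1}\frac{B_2(\{nx\})}{n^{3/2}},
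\end{equation}
the series suggested by \eqref{eq:first}. Its mechanism, modular invariance followed by integration
by parts, is not new. Duistermaat~\cite{duistermaat} used it for Riemann's function, whose
spectrum of singularities was found by Jaffard~\cite{jaffard}. Miller and
Schmid~\cite{miller_schmid} used it for automorphic distributions. The distribution $F''$ belongs to
the Eisenstein case, which they leave aside; for related reciprocity formulas see Bettin and
Conrey~\cite{bettin_conrey}. The regularity of series built from holomorphic modular forms is
studied in \cite{pastor,petrykiewicz}.

The nearest analytic precedent is the multiplicative autocorrelation of the fractional part, which
is governed by \eqref{eq:F} with exponent $2$. It has strict local maxima at the positive
rationals~\cite{bbls}, and Balazard and Martin~\cite{balazard_martin} characterised its points of
differentiability by Wilton's series $\sum(-1)^j(\log b_{j+1})/b_j$. Criterion (B) is of the same
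type. We prove everything that we need about $F$.

% =====================================================================
\section{A Bernoulli series near a rational point}\label{sec:F}

The function $F$ is even, $1$-periodic and bounded. Since $y\mapsto B_2(\{y\})$ is bounded and
Lipschitz,
\begin{equation}\label{eq:F-half}
	|F(x+\delta)-F(x)|\ll\sum_{n\ge1}n^{-3/2}\min(1,n|\delta|)\ll|\delta|^{1/2}.
\end{equation}
With $B_1(y)=y-\frac12$, put
\[
	\gamma:=-8\zeta(-\tfrac12)=\frac{2\zeta(3/2)}\pi=\sqrt{2\pi}\,C_0,
	\qquad
	\lambda\Bigl(\frac ab\Bigr):=2\sum_{n\ge1,\ b\nmid n}\frac{B_1(\{na/b\})}{\sqrt n}.
\]
The last series converges because its coefficients are periodic with mean zero.

\begin{lemma}[Expansion at a rational point]\label{lem:F}
	For every $r=a/b$ and every real $\delta$,
	\begin{equation}\label{eq:F-local}
		F(r+\delta)=F(r)-\gamma\,\frac{|\delta|^{1/2}}{b^{3/2}}+\lambda(r)\delta
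		-\zeta(\tfrac12)\frac{|\delta|}{b^{1/2}}+\zeta(-\tfrac12)\delta^2
		+O\bigl(|b\delta|^{5/2}\bigr),
	\end{equation}
	with an absolute implied constant.
\end{lemma}

\begin{proof}
	As $F$ is even and $\lambda$ is odd, we may assume $\delta>0$. For $\Re s>1$ let
	\[
		F_s(x)=\sum_{n\ge1}n^{-s}B_2(\{nx\}),\qquad
		\lambda_s=2\sum_{b\nmid n}n^{1-s}B_1(\{nr\}).
	\]
	Both are holomorphic in $s$. We derive an exact identity for $\Re s>3$ and continue it to
	$s=\frac32$.

	The derivative of $B_2(\{nx\})$ has slope $2n^2$ and jumps by $-2n$ at each point of
	$n^{-1}\Z$. So for $\Re s>3$ the function $F_s'$ has locally bounded variation, and
	\begin{equation}\label{eq:measure}
		dF_s'=2\zeta(s-2)\,dx-2\zeta(s-1)\,d\nu_s ,
	\end{equation}
	where $\nu_s$ gives mass $d^{1-s}$ to every reduced fraction with denominator $d$. The right
	derivative at $r$ is $\lambda_s-\zeta(s-1)b^{1-s}$. Taylor's formula gives
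	\begin{equation}\label{eq:taylor}
		F_s(r+\delta)=F_s(r)+\bigl(\lambda_s-\zeta(s-1)b^{1-s}\bigr)\delta+\zeta(s-2)\delta^2+Z_s,
	\end{equation}
	where $Z_s=-2\zeta(s-1)\int_{(r,r+\delta]}(r+\delta-x)\,d\nu_s(x)$.

	Choose integers $a',b'$ with $a'b-ab'=1$, and substitute
	\[
		x=\frac{au+a'}{bu+b'}=r+\frac1{b^2t},\qquad t=u+\frac{b'}b>0 .
	\]
	This is a bijection between the rationals $u>-b'/b$ and the rationals $x>r$, and the
	denominator of $x$ is $bt$ times that of $u$. Put $T=1/(b^2\delta)$ and
	$\psi(t)=t^{1-s}/T-t^{-s}$. Then
	\[
		Z_s=-2\zeta(s-1)\,b^{-1-s}\int_{[T,\infty)}\psi(t)\,d\nu_s(t-b'/b).
	\]
	Now use \eqref{eq:measure} a second time, to replace $-2\zeta(s-1)\,d\nu_s$ by
	$dF_s'-2\zeta(s-2)\,dt$. We have
	\[
		\psi(T)=0,\qquad\psi'(T)=T^{-1-s},\qquad
		\int_T^\infty\psi(t)\,dt=\frac{T^{1-s}}{(s-1)(s-2)} .
	\]
	Since $F_s$ and $F_s'$ are bounded, two integrations by parts yield
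	\begin{equation}\label{eq:Z}
	\begin{aligned}
		Z_s={}&-\frac{2\zeta(s-2)}{(s-1)(s-2)}\,b^{s-3}\delta^{s-1}\\
		&+b^{-1-s}\Bigl(T^{-1-s}F_s(T-b'/b)+\int_T^\infty\psi''(t)F_s(t-b'/b)\,dt\Bigr).
	\end{aligned}
	\end{equation}

	Here $\psi''(t)=s(s-1)t^{-1-s}/T-s(s+1)t^{-2-s}$, so the last integral is holomorphic for
	$\Re s>1$. After \eqref{eq:Z} is inserted in \eqref{eq:taylor}, every term is meromorphic in
	that half-plane and regular at $s=\frac32$. The identity therefore holds at $s=\frac32$. There
	the first line of \eqref{eq:Z} equals $-\gamma b^{-3/2}\delta^{1/2}$. Also
	$\int_T^\infty|\psi''|\le2T^{-5/2}$, so the second line is at most
	$3\|F\|_\infty(bT)^{-5/2}=3\|F\|_\infty(b\delta)^{5/2}$ in absolute value.
\end{proof}

% =====================================================================
\section{The lattice part of the constant}\label{sec:lattice}

Let $I$ be an open interval, and for each $x\in I$ let $P_x$ be a law on $\Z$ with mean $x$. For
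$Y\sim P_x$ write $f(x,t)=\E e^{it(Y-x)}$. We call the family \emph{admissible} if
\begin{itemize}
\item[(H1)] $|f(x,t)|<1$ for $x\in I$ and $0<|t|\le\pi$ (aperiodicity);
\item[(H2)] $f$ is jointly real-analytic on $I\times\R$.
\end{itemize}
The Bernoulli, Poisson and negative binomial families are admissible. Their characteristic
functions are $1-x+xe^{it}$, $\exp(x(e^{it}-1))$ and $(1+x(1-e^{it})/k)^{-k}$, with $k>0$ fixed.

Fix an admissible family. All its moments are finite, and the variance $\sigma^2(x)$ is positive
and analytic. For independent $Y_i\sim P_x$ put
\[
	S_n=Y_1+\dots+Y_n-nx,\qquad R_N(x)=\sum_{n=1}^N\frac{\E|S_n|}n,\qquad
	w(x)=\frac1{\sigma(x)\sqrt{2\pi}} .
\]
An expansion such as \eqref{eq:first} is not enough for our purpose, because we also have to
differentiate its remainder in $x$. The next proposition provides the necessary bounds.

\begin{proposition}[Decomposition]\label{prop:decomp}
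	Uniformly for $x\in K$,
	\[
		R_N(x)=\sigma(x)\sqrt{8N/\pi}-\kappa(x)+O(N^{-1/2}),
		\qquad\text{where}\qquad
		\kappa=A+wF+\sum_{n\ge1}v_n .
	\]
	Here $A$ is real-analytic on $I$. Each $v_n$ is continuous on $I$ and smooth on every cell
	$[k/n,(k+1)/n]\cap I$. On $K$, with one-sided derivatives at the ends of the cells,
	\begin{equation}\label{eq:vn}
		v_n^{(i)}(x)=O(n^{i-5/2}),\qquad i=0,1,2 .
	\end{equation}
\end{proposition}

\begin{proof}
	Let $y=\{nx\}$. Then $S_n+y$ is an integer, so $|S_n|=(1-y)|S_n+y|+y\,|S_n+y-1|$. Apply to
	both terms Fej\'er's identity
	$|k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos kt}{1-\cos t}\,dt$, valid for $k\in\Z$. Taking
	expectations gives
	\begin{equation}\label{eq:JG}
		\E|S_n|=J_n(x)+G_n(x,\{nx\}),
	\end{equation}
	where
	\[
		J_n(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-f(x,t)^n}{1-\cos t}\,dt,\qquad
		G_n(x,y)=\frac1{2\pi}\int_{-\pi}^\pi f(x,t)^ng(y,t)\,dt,
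	\]
	\[
		g(y,t)=\frac{1-(1-y)e^{ity}-ye^{it(y-1)}}{1-\cos t} .
	\]
	(The integrands are regular at $t=0$, and their imaginary parts are odd in $t$.) The function
	$g$ is holomorphic for $y\in\mathbb C$ and $|t|<2\pi$. It satisfies $g(y,0)=y(1-y)$ and
	$g(0,t)=g(1,t)=0$.

	By (H2), $f$ extends holomorphically to a neighbourhood of $K\times[-\pi,\pi]$. We claim that
	there are a complex neighbourhood $U$ of $K$, a bounded function $c_3$ on $U$ and $c>0$ such
	that $\Re\sigma^2\ge4c$ on $U$ and
	\begin{equation}\label{eq:fn}
		f(x,t)^n=e^{-n\sigma^2t^2/2}\bigl(1+nc_3(x)t^3\bigr)
		+O\bigl((nt^4+n^2t^6)e^{-cnt^2}\bigr)
	\end{equation}
	for $x\in U$, $-\pi\le t\le\pi$ and $n\ge1$. For $|t|\le t_0$, with $t_0$ small, this follows
	from $\log f=-\sigma^2t^2/2+c_3t^3+O(t^4)$ and $|e^z-1-z|\le|z|^2e^{|z|}$. For
	$t_0\le|t|\le\pi$, (H1) and continuity keep $|f|$ below a constant less than $1$ once $U$ is
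	small. Both $f^n$ and the main term are then exponentially small, and it suffices to decrease
	$c$.

	Insert \eqref{eq:fn} in $J_n$. The odd term integrates to zero, and the error contributes
	$O(n^{-1/2})$. In the remaining integral we integrate by parts, using
	$(1-\cos t)^{-1}=(-\cot\frac t2)'$. The boundary terms vanish, and $t\cot\frac t2=2+O(t^2)$, so
	\[
		J_n(x)=\frac{n\sigma^2}{2\pi}\int_{-\pi}^\pi t\cot\frac t2\;e^{-n\sigma^2t^2/2}\,dt
		+O(n^{-1/2})=\sigma\sqrt{\frac{2n}\pi}+O(n^{-1/2})
	\]
	on $U$. Next insert \eqref{eq:fn} and $g=y(1-y)+t\,\partial_tg(y,0)+O(t^2)$ in $G_n$. The odd
	terms again drop out, and
	\[
		e_n(x,y):=G_n(x,y)-w(x)\,y(1-y)\,n^{-1/2}=O(n^{-3/2}),\qquad x\in U,\ |y|<2 .
	\]
	The function $e_n$ is holomorphic. By Cauchy's estimates, its partial derivatives of order at
	most two are $O(n^{-3/2})$ on $K\times[0,1]$. Since $e_n(x,0)=e_n(x,1)=0$, the function
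	$v_n(x):=-e_n(x,\{nx\})/n$ is continuous, and the chain rule gives \eqref{eq:vn}.

	As $y(1-y)=\frac16-B_2(y)$, formula \eqref{eq:JG} now reads
	\begin{equation}\label{eq:term}
		\frac{\E|S_n|}n=\frac{J_n(x)}n+w(x)\,\frac{\frac16-B_2(\{nx\})}{n^{3/2}}-v_n(x).
	\end{equation}
	Sum over $n\le N$ and use $\sum_{n\le N}n^{-1/2}=2\sqrt N+\zeta(\frac12)+O(N^{-1/2})$. This
	proves the proposition with
	\[
		A=-\sigma\sqrt{\frac2\pi}\,\zeta(\tfrac12)-\frac{\zeta(3/2)}6\,w
		-\sum_{n\ge1}\frac{J_n-\sigma\sqrt{2n/\pi}}n .
	\]
	The last series converges uniformly on $U$, so $A$ is analytic.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
	There are locally bounded functions $D_+$ and $D_-$ on $I$ with the following properties. They
	agree at irrational points, and differ by $O(b^{-3/2})$ at $a/b\in K$. Suppose that
	$x,x+\delta\in K$, $0<|\delta|\le1$, $B>0$, and that no fraction with denominator less than $B$
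	lies strictly between $x$ and $x+\delta$. Then, with $\pm$ the sign of $\delta$,
	\[
	\begin{aligned}
		\kappa(x+\delta)-\kappa(x)={}&w(x)\bigl(F(x+\delta)-F(x)\bigr)+D_\pm(x)\,\delta\\
		&+O\bigl(|\delta|^{3/2}+\delta^2B^{1/2}+|\delta|B^{-1/2}\bigr).
	\end{aligned}
	\]
	In particular, $\kappa$ is H\"older continuous of order $\frac12$ on $K$.
\end{lemma}

\begin{proof}
	Put $D_\pm(x)=A'(x)+w'(x)F(x)+\sum_nv_n'(x\pm)$. The one-sided derivatives of $v_n$ can differ
	only when $nx\in\Z$, so the first assertions follow from \eqref{eq:vn}. By \eqref{eq:F-half},
	\[
		\bigl(w(x+\delta)-w(x)\bigr)F(x+\delta)=w'(x)F(x)\,\delta+O(|\delta|^{3/2}).
	\]
	It remains to sum the quantities $v_n(x+\delta)-v_n(x)-v_n'(x\pm)\delta$. For $n<B$ both points
	lie in one cell, and this quantity is $O(\delta^2n^{-1/2})$. For $n\ge B$ it is
	$O(|\delta|n^{-3/2})$. This gives the stated error. For the last assertion take $B=1$ and use
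	\eqref{eq:F-half}.
\end{proof}

% =====================================================================
\section{Rational means}\label{sec:rational}

\begin{theorem}[The cusp]\label{thm:rational}
	For an admissible family and $r=a/b\in K$ there are real numbers $\ell_1(r)$ and
	$\ell_2(r)=O(b^{-1/2})$ such that
	\begin{equation}\label{eq:cusp}
		\kappa(r+\delta)=\kappa(r)-\frac{C_0}{\sigma(r)}\,\frac{|\delta|^{1/2}}{b^{3/2}}
		+\ell_1(r)\,\delta+\ell_2(r)\,|\delta|+O\bigl(b^{1/2}|\delta|^{3/2}\bigr)
	\end{equation}
	whenever $|\delta|\le b^{-2}$ and $r+\delta\in K$. Consequently every rational point of $I$ is
	a strict local maximum of $\kappa$, and $\kappa$ is monotone on no interval.
\end{theorem}

\begin{proof}
	A fraction $k/n\ne r$ has distance at least $1/(nb)$ from $r$. So Lemma~\ref{lem:transfer}
	applies with $B=1/(b|\delta|)$, and its error is $O(b^{1/2}|\delta|^{3/2})$. Insert
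	\eqref{eq:F-local}. Its last two terms are also $O(b^{1/2}|\delta|^{3/2})$, since
	$b^2|\delta|\le1$. As $\gamma w=C_0/\sigma$, we obtain \eqref{eq:cusp} with
	\begin{equation}\label{eq:ell}
		\ell_1=w\lambda+\frac{D_++D_-}2,\qquad
		\ell_2=-\frac{\zeta(\frac12)\,w}{b^{1/2}}+\frac{D_+-D_-}2 ,
	\end{equation}
	all functions being evaluated at $r$. The negative square-root term dominates as $\delta\to0$.
\end{proof}

For the Bernoulli family $\sigma(a/b)\,b^{3/2}=\sqrt{ab(b-a)}$, which gives \eqref{eq:C0}.

\begin{remark}[The cusp and the Ces\`aro means]
	The size of the cusp has a heuristic explanation, which no proof here relies on. At
	$x=a/b+\delta$, the sequence $B_2(\{nx\})$ keeps the rational average $1/(6b^2)$ until $n$ is
	of order $1/(b|\delta|)$, and averages to zero afterwards. Against the weights $n^{-3/2}$, the
	lost tail has order $b^{-2}(b|\delta|)^{1/2}$, as in \eqref{eq:cusp}.
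\end{remark}

\begin{example}[The fair coin]\label{ex:half}
	For the Bernoulli family $\kappa(1-p)=\kappa(p)$, so $\ell_1(\frac12)=0$. At $p=\frac12$ and
	$n=2m$, the derivative of $\E|X_n/n-p|=\sum_k\binom nkp^kq^{n-k}|k/n-p|$ jumps by $2u_m$, where
	$u_m=\binom{2m}m4^{-m}$. By \eqref{eq:term}, $v_{2m}'$ jumps by $2((\pi m)^{-1/2}-u_m)$. Since
	$\sum_{m=0}^Mu_m=(2M+1)u_M=2\sqrt{M/\pi}+o(1)$, formula \eqref{eq:ell} gives
	\[
		\ell_2(\tfrac12)=-\frac{\zeta(\frac12)}{\sqrt\pi}
		+\sum_{m\ge1}\Bigl(\frac1{\sqrt{\pi m}}-u_m\Bigr)=1 .
	\]
	With the value $\kappa(\frac12)=\frac12$ from Proposition~\ref{prop:exact}, we obtain
	\begin{equation}\label{eq:fair}
		\kappa(\tfrac12+\delta)=\frac12-\frac{\zeta(3/2)}{\pi^{3/2}}\,|\delta|^{1/2}+|\delta|
		+O(|\delta|^{3/2}).
	\end{equation}
\end{example}

% =====================================================================
\section{Irrational means}\label{sec:irrational}

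Let $x$ be irrational, with convergents $a_j/b_j$, $j\ge0$, where $b_0=1$. Put
\[
	\theta_j=x-\frac{a_j}{b_j},\qquad\omega_j=\frac{\sqrt{b_{j+1}}}{b_j},\qquad
	W_j=\sum_{i<j}(-1)^i\omega_i .
\]
We use the standard facts \cite{khinchin} that $\theta_j$ has sign $(-1)^j$, that
$b_{j+2}\ge2b_j$, and that
\begin{equation}\label{eq:cf}
	\frac1{b_j(b_j+b_{j+1})}<|\theta_j|<\frac1{b_jb_{j+1}} .
\end{equation}
Thus $1/b_j$ and $|\theta_j|$ decrease at least geometrically. Moreover
\begin{equation}\label{eq:omega}
	\omega_j<b_j^{-3/2}|\theta_j|^{-1/2}<\omega_j+b_j^{-1/2}\le2\omega_j .
\end{equation}
The difference quotient of a square-root cusp is described by the function
\[
	\chi(u)=\frac{2\bigl(|1+u|^{1/2}-1\bigr)}u,\qquad u\ne0,
\]
which satisfies
\begin{equation}\label{eq:chi}
	\chi(u)\ll\min(1,|u|^{-1/2}),\qquad\chi(u)-1\ll\min(1,|u|).
\end{equation}
By \eqref{eq:cf} we have $b_j^{-2}/|\theta_j|\ge b_{j+1}/b_j$ and
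$b_{j+1}^{-2}/|\theta_j|\le2b_j/b_{j+1}$. Hence
\begin{equation}\label{eq:ends}
	\omega_j\,\chi(b_j^{-2}/\theta_j)=O(b_j^{-1/2}),\qquad
	\omega_j\,\chi(b_{j+1}^{-2}/\theta_j)=\omega_j+O(b_{j+1}^{-1/2}).
\end{equation}
Finally, write $Q(\delta)=Q(x,\delta)=(\kappa(x+\delta)-\kappa(x))/\delta$.

\begin{theorem}[The difference quotient]\label{thm:master}
	For an admissible family there is a function $\Lambda$ on the irrational points of $I$, bounded
	on every $K$, with the following property. If $x\in K$ is irrational, $x+\delta\in K$ and
	$b_{j+1}^{-2}\le|\delta|\le b_j^{-2}$, then
	\begin{equation}\label{eq:master}
		Q(\delta)=\Lambda(x)-\frac{C_0}{2\sigma(x)}
		\Bigl[W_j+(-1)^j\omega_j\,\chi(\delta/\theta_j)\Bigr]+O(b_j^{-1/2}).
	\end{equation}
\end{theorem}

\begin{proof}
	Write $\lambda_j=\lambda(a_j/b_j)$. Apply Lemma~\ref{lem:F} at $a_j/b_j$ with the increments
	$\theta_j+\delta$ and $\theta_j$, subtract, and divide by $\delta$. In the given range both
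	$|b_j\theta_j|$ and $|b_j\delta|$ are at most $|\delta|^{1/2}$. The remainders therefore
	contribute $O(|\delta|^{1/4})=O(b_j^{-1/2})$. The terms with $\zeta(\frac12)$ and
	$\zeta(-\frac12)$ contribute $O(b_j^{-1/2})$ and $O(b_j^{-2})$. The square-root term contributes
	\[
		-\gamma b_j^{-3/2}\,\frac{|\theta_j+\delta|^{1/2}-|\theta_j|^{1/2}}\delta
		=-\frac\gamma2(-1)^jb_j^{-3/2}|\theta_j|^{-1/2}\chi(\delta/\theta_j).
	\]
	By \eqref{eq:omega} and the boundedness of $\chi$, we get
	\begin{equation}\label{eq:DF}
		\frac{F(x+\delta)-F(x)}\delta
		=\lambda_j-\frac\gamma2(-1)^j\omega_j\,\chi(\delta/\theta_j)+O(b_j^{-1/2}).
	\end{equation}
	This holds for all $b_{j+1}^{-2}\le|\delta|\le b_j^{-2}$, with an absolute constant.

	At $\delta=b_{j+1}^{-2}$, formula \eqref{eq:DF} is available for both $j$ and $j+1$. Comparing
	the two and using \eqref{eq:ends} gives
	\[
		\lambda_{j+1}-\lambda_j=-\frac\gamma2(-1)^j\omega_j+\varepsilon_j,
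		\qquad\varepsilon_j=O(b_j^{-1/2}).
	\]
	The sum $L(x)=\sum_{j\ge0}\varepsilon_j$ is bounded by an absolute constant, and its tail from
	$j$ on is $O(b_j^{-1/2})$. Since $\lambda_0=0$,
	\begin{equation}\label{eq:lambda}
		\lambda_j=L(x)-\frac\gamma2W_j+O(b_j^{-1/2}).
	\end{equation}

	It remains to pass from $F$ to $\kappa$. Every point between $x$ and $x+\delta$ lies within
	$2b_j^{-2}$ of $a_j/b_j$. A fraction with denominator $n<b_j/2$ has distance at least
	$1/(nb_j)>2b_j^{-2}$ from $a_j/b_j$. So Lemma~\ref{lem:transfer} applies with $B=b_j/2$, and
	its error is $O(|\delta|b_j^{-1/2})$. Together with \eqref{eq:DF} and \eqref{eq:lambda}, this
	proves \eqref{eq:master} with $\Lambda=D_++wL$.
\end{proof}

\subsection*{Differentiability}

\begin{theorem}[Points of differentiability]\label{thm:diff}
	For an admissible family, $\kappa$ has a finite derivative at $x\in I$ if and only if $x$ is
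	irrational and the series \eqref{eq:series} converges. In that case
	\begin{equation}\label{eq:derivative}
		\kappa'(x)=\Lambda(x)-\frac{C_0}{2\sigma(x)}\sum_{j\ge0}(-1)^j\frac{\sqrt{b_{j+1}}}{b_j}.
	\end{equation}
	At an irrational $x$, one has $\kappa(x+\delta)-\kappa(x)=O_x(|\delta|)$ as $\delta\to0$ if and
	only if the partial sums of the series are bounded.
\end{theorem}

\begin{proof}
	Rational points are excluded by Theorem~\ref{thm:rational}. Let $x$ be irrational, and choose
	$K$ with $x$ in its interior. If $(W_j)$ converges, then $\omega_j\to0$, and \eqref{eq:master}
	gives \eqref{eq:derivative}. If $(W_j)$ is bounded, then so is $(\omega_j)$, and hence so is
	$Q$. Both converses follow from
	\[
		Q(b_j^{-2})=\Lambda(x)-\frac{C_0}{2\sigma(x)}W_j+O(b_j^{-1/2}),
	\]
	which holds for large $j$ by \eqref{eq:master} and \eqref{eq:ends}.
\end{proof}

\begin{example}[The signs matter]
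	Prescribe the partial quotients of $x$, for large $j$, by
	$b_{j+1}=\lceil b_j/j^2\rceil b_j+b_{j-1}$. Then $\omega_j=1/j+O(b_j^{-1/2})$, and $\kappa$ is
	differentiable at $x$. Now keep this rule for even $j$, and take $b_{j+1}=b_j+b_{j-1}$ for odd
	$j$. For the new number $\omega_j\to0$ and $W_j\to+\infty$, so $Q(\delta)\to-\infty$ as
	$\delta\to0$. Both kinds of point occur in every subinterval of $I$.
\end{example}

\subsection*{H\"older classes}

We write $\kappa\in C^\alpha(x)$ if $\kappa(x+\delta)$ differs from a polynomial in $\delta$ of
degree less than $\alpha$ by $O_x(|\delta|^\alpha)$ as $\delta\to0$. The \emph{H\"older exponent}
at $x$ is the supremum of such $\alpha$. For $\tau\ge2$, let $\mathcal D_\tau$ be the set of $x$
with $\inf_{a/b}b^\tau|x-a/b|>0$. The \emph{irrationality exponent} of an irrational $x$ is
$\mu(x)=\inf\{\tau\ge2:x\in\mathcal D_\tau\}\in[2,\infty]$.

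\begin{theorem}[H\"older classes are Diophantine classes]\label{thm:holder}
	Consider an admissible family and an irrational $x\in I$.
	\begin{itemize}
	\item[(i)] Let $2\le\tau<\infty$, $\tau\ne3$, and $\alpha=\frac12+\frac3{2\tau}$. Then
		$\kappa\in C^\alpha(x)$ if and only if $x\in\mathcal D_\tau$. In particular,
		$\kappa\in C^{5/4}(x)$ if and only if $x$ is badly approximable.
	\item[(ii)] There is no real $c$ with $\kappa(x+\delta)=\kappa(x)+c\delta+o(|\delta|^{5/4})$.
	\end{itemize}
\end{theorem}

The omitted value $\tau=3$ corresponds to $\alpha=1$, which is settled by Theorem~\ref{thm:diff}.

\begin{proof}
	Choose $K$ with $x$ in its interior. In this proof constants may depend on $x$ and $\tau$.

	(i) By Legendre's theorem, a fraction that is not a convergent satisfies
	$|x-a/b|\ge1/(2b^2)$. Hence, by \eqref{eq:cf} and \eqref{eq:omega},
	\begin{equation}\label{eq:equiv}
		x\in\mathcal D_\tau\iff|\theta_j|\gg b_j^{-\tau}\iff b_{j+1}\ll b_j^{\tau-1}
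		\iff\omega_j\ll|\theta_j|^{\alpha-1}.
	\end{equation}
	The last three conditions are also equivalent along any subsequence.

	\emph{Necessity.} Let $\kappa\in C^\alpha(x)$. Then
	$Q(\theta_j)-Q(-\theta_j)=O(|\theta_j|^{\alpha-1})$. Suppose that $b_{j+1}\ge Mb_j$, where
	$M\ge2$ is a constant. Then $b_{j+1}^{-2}\le|\theta_j|\le b_j^{-2}$ and
	$b_j^{-1/2}\le M^{-1/2}\omega_j$. Since $\chi(-1)-\chi(1)=4-2\sqrt2$, formula \eqref{eq:master}
	gives
	\[
		|Q(\theta_j)-Q(-\theta_j)|
		=\Bigl(\frac{(2-\sqrt2)\,C_0}{\sigma(x)}+O(M^{-1/2})\Bigr)\omega_j .
	\]
	With $M$ large, we conclude that $\omega_j\ll|\theta_j|^{\alpha-1}$ for these $j$. For the
	other $j$ we have $b_{j+1}<Mb_j^{\tau-1}$. So $x\in\mathcal D_\tau$.

	\emph{Sufficiency.} Let $x\in\mathcal D_\tau$, let $b_{j+1}^{-2}\le|\delta|\le b_j^{-2}$ with
	$j$ large, and put $u=\delta/\theta_j$. By \eqref{eq:cf},
	$|\theta_{j+1}|\le|\delta|\le2|\theta_{j-1}|$.

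	If $\tau>3$, then $-\frac12<\alpha-1<0$. By \eqref{eq:equiv} and \eqref{eq:chi},
	\[
		|W_j|\ll\sum_{i<j}|\theta_i|^{\alpha-1}\ll|\theta_{j-1}|^{\alpha-1}\ll|\delta|^{\alpha-1},
		\qquad
		\omega_j|\chi(u)|\ll|\theta_j|^{\alpha-1}|u|^{\alpha-1}=|\delta|^{\alpha-1}.
	\]
	So \eqref{eq:master} gives $Q(\delta)=O(|\delta|^{\alpha-1})$, as required.

	If $2\le\tau<3$, then $0<\alpha-1\le\frac14$, and the series \eqref{eq:series} converges
	absolutely. Subtracting \eqref{eq:derivative} from \eqref{eq:master}, we find
	\[
		Q(\delta)-\kappa'(x)\ll\omega_j|\chi(u)-1|+\sum_{i>j}\omega_i+b_j^{-1/2}.
	\]
	The first term is $\ll|\theta_j|^{\alpha-1}|u|^{\alpha-1}=|\delta|^{\alpha-1}$. The second is
	$\ll|\theta_{j+1}|^{\alpha-1}\le|\delta|^{\alpha-1}$. For the third, the bound
	$|\delta|\ge b_{j+1}^{-2}\gg b_j^{-2(\tau-1)}$ gives $b_j^{-1/2}\ll|\delta|^{1/(4(\tau-1))}$,
	and
	\[
		\frac1{4(\tau-1)}-(\alpha-1)=\frac{(2\tau-3)(\tau-2)}{4\tau(\tau-1)}\ge0 .
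	\]
	Thus $Q(\delta)-\kappa'(x)=O(|\delta|^{\alpha-1})$.

	(ii) Let $r=a_j/b_j$ and $t=\eta b_j^{-2}$, with $0<\eta<1$ fixed. For large $j$,
	Theorem~\ref{thm:rational} gives
	\[
		\kappa(r+t)-2\kappa(r)+\kappa(r-t)
		=\Bigl(-\frac{2C_0}{\sigma(r)}\,\eta^{1/2}+O(\eta)\Bigr)b_j^{-5/2}.
	\]
	For small $\eta$ this has exact order $b_j^{-5/2}$. All three points lie within $2b_j^{-2}$ of
	$x$, so the expansion in (ii) would make it $o(b_j^{-5/2})$.
\end{proof}

\begin{corollary}[Spectrum of singularities]\label{cor:spectrum}
	For an admissible family, the H\"older exponent of $\kappa$ is $\frac12$ at rational points and
	\[
		\frac12+\frac3{2\mu(x)}
	\]
	at irrational points $x$. In every subinterval of $I$, the points of exponent
	$\alpha\in[\frac12,\frac54]$ form a set of Hausdorff dimension $(4\alpha-2)/3$, and the points
	of non-differentiability form a set of Hausdorff dimension $2/3$.
\end{corollary}

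\begin{proof}
	The exponent is at least $\frac12$ everywhere, by Lemma~\ref{lem:transfer}. Its values then
	follow from Theorems~\ref{thm:rational} and \ref{thm:holder}. By the theorems of Jarn\'ik,
	Besicovitch and G\"uting (see \cite[Ch.~5]{bugeaud}), for $2\le\tau\le\infty$ the sets
	$\{\mu\ge\tau\}$ and $\{\mu=\tau\}$ both have dimension $2/\tau$. They are invariant under
	rational translations, so this holds in every interval, and the spectrum follows. The set of
	non-differentiability contains $\{\mu>3\}\cap I$ and is contained in
	$\mathbb Q\cup\{\mu\ge3\}$.
\end{proof}

In particular $\kappa$ is differentiable, with exponent exactly $\frac54$, at almost every point.
By Roth's theorem this includes every algebraic irrational in $I$.

\subsection*{Integrability of the derivative}

\begin{theorem}[Absolute continuity]\label{thm:ac}
	For an admissible family, $\kappa$ is absolutely continuous on every $K$, and
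	$\kappa'\in L^s(K)$ for $1\le s<2$. There is no interval on which $\kappa'$ is square
	integrable.
\end{theorem}

\begin{proof}
	For $b\ge1$ let $\Omega_b(x)=\sum b^{-3/2}|x-a/b|^{-1/2}$, summed over the $a$ with
	$|x-a/b|<b^{-2}$, and put $\Omega=\sum_b\Omega_b$. By \eqref{eq:omega},
	$\sum_j\omega_j\le\Omega(x)$. So \eqref{eq:master}, applied on a slightly larger interval,
	gives $|Q(x,\delta)|\ll1+\Omega(x)$ for irrational $x\in K$, uniformly for small $\delta$.

	For $1\le s<2$,
	\[
		\int_K\Omega_b^s\,dx\ll b\cdot b^{-3s/2}\int_0^{b^{-2}}u^{-s/2}\,du\ll_sb^{-1-s/2}.
	\]
	Thus $\|\Omega_b\|_{L^s(K)}\ll_sb^{-1/2-1/s}$. This is summable, so $\Omega\in L^s(K)$ and
	$\kappa'\in L^s(K)$. For $[y,z]\subset K$, continuity of $\kappa$ and dominated convergence give
	\[
		\kappa(z)-\kappa(y)=\lim_{\delta\to0}\int_y^zQ(x,\delta)\,dx=\int_y^z\kappa'(x)\,dx .
	\]
	If $\kappa'$ were square integrable near a rational $r$, the Cauchy--Schwarz inequality would
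	give $\kappa(r+\delta)-\kappa(r)=o(|\delta|^{1/2})$. This contradicts
	Theorem~\ref{thm:rational}.
\end{proof}

% =====================================================================
\section{The overshoot constant}\label{sec:overshoot}

Let $T_+$ and $T_-$ be the first $n\ge1$ with $S_n>0$ and with $S_n\le0$, respectively. The ladder
heights $H_\pm=|S_{T_\pm}|$ have finite moments of all orders, because the steps are centred and
have all moments~\cite{lai}. Siegmund's constants are
\[
	\rho_\pm(x)=\frac{\E H_\pm^2}{2\,\E H_\pm}.
\]
For irrational $x$ the walk is non-arithmetic, and $\rho_+$ is the limiting mean overshoot over a
high level. The relation between $\rho_\pm$ and $\kappa$ is classical in substance
\cite{lai,siegmund}. We include a derivation that covers rational and irrational $x$ together.

\begin{proposition}\label{prop:ladder}
	For an admissible family, with $m_3(x)=\E(Y-x)^3$,
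	\[
		\rho_\pm=\frac\kappa2\pm\frac{m_3}{6\sigma^2}.
	\]
\end{proposition}

\begin{proof}
	For $0<z<1$ and real $t$, the Spitzer--Baxter identity \cite[Ch.~XVIII]{feller} states that
	\[
		\Phi_+(t):=1-\E\bigl[z^{T_+}e^{itH_+}\bigr]
		=\exp\Bigl(-\sum_{n\ge1}\frac{z^n}n\,\E\bigl[e^{itS_n};S_n>0\bigr]\Bigr).
	\]
	The same holds for $\Phi_-(t):=1-\E[z^{T_-}e^{-itH_-}]$ with the event $S_n\le0$. Hence
	$\Phi_+\Phi_-=1-zf(x,t)$. Put
	\[
		M=\sum_{n\ge1}\frac{z^n\,\E|S_n|}{2n},\qquad
		r_\pm=\frac{\E[z^{T_\pm}H_\pm^2]}{2\,\E[z^{T_\pm}H_\pm]} .
	\]
	Logarithmic differentiation at $t=0$ gives $\E[z^{T_\pm}H_\pm]=M\,\Phi_\pm(0)$. Therefore
	\[
		\Phi_\pm(t)=\Phi_\pm(0)\bigl(1\mp itM+t^2r_\pm M+O_z(t^3)\bigr).
	\]
	The coefficient of $t^2$ in the product shows that $M^2+(r_++r_-)M=z\sigma^2/(2(1-z))$. As
	$z\uparrow1$ we have $r_\pm\to\rho_\pm$, and so
	\[
		2M=\sigma\sqrt{2/(1-z)}-\rho_+-\rho_-+o(1).
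	\]
	On the other hand, Proposition~\ref{prop:decomp} gives
	\[
		2M=(1-z)\sum_{N\ge1}z^NR_N=\sigma\sqrt{2/(1-z)}-\kappa+o(1).
	\]
	Thus $\kappa=\rho_++\rho_-$. At $z=1$ the factorisation becomes
	$1-f=(1-\E e^{itH_+})(1-\E e^{-itH_-})$. The ratio of the coefficients of $t^3$ and $t^2$ gives
	$\rho_+-\rho_-=m_3/(3\sigma^2)$.
\end{proof}

Since $m_3/\sigma^2$ is analytic in $x$, we obtain the following.

\begin{corollary}\label{cor:overshoot}
	For an admissible family, Theorems~\ref{thm:rational}, \ref{thm:master}, \ref{thm:diff},
	\ref{thm:holder} and \ref{thm:ac} and Corollary~\ref{cor:spectrum} hold for $\rho_+$ and for
	$\rho_-$, with $C_0/2$ in place of $C_0$ and with suitable $\ell_1$, $\ell_2$ and $\Lambda$.
\end{corollary}

At a rational bias the factorisation is one of Laurent polynomials. The standard method of roots
(compare \cite{bgl}) then gives exact values.

\begin{proposition}[Exact values]\label{prop:exact}
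	For the Bernoulli family and $0<a/b<1$,
	\begin{equation}\label{eq:exact}
		\kappa\Bigl(\frac ab\Bigr)=\frac{b-2a+3}{3b}-\frac2b\sum_{i=1}^{a-1}\frac{z_i}{1-z_i},
	\end{equation}
	where $z_1,\dots,z_{a-1}$ are the zeros of $az^b-bz^a+b-a$ in $|z|<1$. In particular
	$\kappa(1/b)=(b+1)/(3b)$.
\end{proposition}

\begin{proof}
	The walk $bS_n$ has steps $b-a$ and $-a$. So $\phi(u)=\E u^{bH_-}$ is a polynomial of degree
	$a$, and
	\[
		1-pz^{b-a}-qz^{-a}=\bigl(1-\E z^{bH_+}\bigr)\bigl(1-\phi(1/z)\bigr).
	\]
	The first factor on the right has no zero in $|z|<1$. The second has none in $|z|>1$, and has a
	simple zero at $z=1$. On $|z|=1$ the left side vanishes only at $z=1$, since $\gcd(a,b)=1$.
	Hence $1-\phi(u)$ is a constant multiple of $(1-u)\prod_{i=1}^{a-1}(1-z_iu)$, and
	\[
		2b\rho_-=1+\frac{\phi''(1)}{\phi'(1)}=1-2\sum_{i=1}^{a-1}\frac{z_i}{1-z_i}.
	\]
	Finally $m_3=pq(q-p)$, so $\kappa=2\rho_-+(q-p)/3$ by Proposition~\ref{prop:ladder}.
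\end{proof}

% =====================================================================
\section{Numerical illustration}\label{sec:numerics}

Formula \eqref{eq:exact} does not use Lemma~\ref{lem:F}, so it provides a check on the cusp.
Table~\ref{tab:cusp} compares it with the sum $\widetilde\kappa$ of the three explicit terms of
\eqref{eq:fair}, at $p=\frac12-\delta$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|c|c|c|}
\hline
$p$ & zeros $z_i$ & $\kappa$ & $\widetilde\kappa$ & $(\kappa-\widetilde\kappa)/\delta^{3/2}$\\
\hline
$1/3$ & none & $0.4444$ & $0.4751$ & $-0.45$\\
$2/5$ & $-0.7221$ & $0.4344$ & $0.4516$ & $-0.55$\\
$3/7$ & $-0.4273\pm0.6755\,i$ & $0.4348$ & $0.4460$ & $-0.59$\\
$4/9$ & $-0.8293,\ \ -0.0387\pm0.8495\,i$ & $0.4370$ & $0.4450$ & $-0.61$\\
\hline
$1/2$ & none & $0.5000$ & $0.5000$ & \\
\hline
\end{tabular}
\caption{The constant $\kappa$ near the fair coin.}
\label{tab:cusp}
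\end{table}

The last column is consistent with the remainder in \eqref{eq:fair}. The table also shows that the
cusp is numerically significant. The values at $2/5$ and $4/9$ differ by less than $0.003$, while
those at $4/9$ and $1/2$ differ by more than $0.06$.

% =====================================================================
\section{Concluding remarks}

\begin{enumerate}
\item The step distribution enters the square-root term of \eqref{eq:cusp} and the
	continued-fraction term of \eqref{eq:master} only through $\sigma$. On their common parameter
	range, any two admissible families therefore have the same points of differentiability and the
	same H\"older exponents.
\item Only the first oscillating coefficient in \eqref{eq:first} affects these properties. All the
	later ones are contained in $A+\sum v_n$, which is locally Lipschitz. They do influence the
	linear terms of \eqref{eq:cusp}, as Example~\ref{ex:half} shows.
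\item All estimates hold on compact subsets of the parameter range, and nothing is claimed about
	uniformity as $p\to0$ or $p\to1$. We also leave open whether $\kappa$ can have a local maximum
	at an irrational point.
\end{enumerate}

% =====================================================================
\end{document}
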